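# Learning Horn Definitions: Query Lower Bounds for Large Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Reddy and Tadepalli showed that non-recursive Horn definitions are exactly learnable from equivalence and membership queries. On targets made of $n$ bodiless clauses of arity $a$ whose arguments are variables, their method needs $O(n^2a)$ queries. We ask whether larger hypotheses can save queries on these targets, for $a$ polynomially related to $n$. We show that $n^{2-o(1)}a$ queries remain necessary when hypotheses are arbitrary non-recursive Horn definitions with $2^{o(\log^{3/2}n)}$ clauses. The bound is unconditional and covers every polynomial-time learner that uses this hypothesis language. A second construction shows that $n^{3/2-\varepsilon}a$ queries are necessary with up to $n^{\delta\log n/\log\log n}$ clauses, where $\delta>0$ depends on $\varepsilon$. In contrast, $O(na\log a)$ queries suffice with $n^{O(\log n)}$ clauses and unlimited computation.

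**Keywords** Horn Definition, Learning from Entailment, Queries, Lower Bounds, Hypothesis Size, Rank-Metric Codes.

## §1 Introduction

A Horn definition describes one predicate by several clauses, and its positive examples do not say which clause they come from. The algorithm Horn-learn of Reddy and Tadepalli [15] finds this out by trial. It generalizes each counterexample with every hypothesis clause in turn, and checks each result with a membership query. For $n$ clauses with $v$ variables each, these trials contribute a term $n^2v$ to its query bound. The published lower bounds that we know for such classes are at most linear in the size of the target, up to logarithmic factors [4, 5, 13].

Horn-learn never keeps more clauses than the target has. A polynomial-time learner need not be so frugal. It could keep $n^{100}$ clauses, postpone its decisions, or try many generalizations in one equivalence query. In this paper, we show that such freedom saves at most a factor $n^{o(1)}$.

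Our targets consist of at most $n$ clauses $\rightarrow q(x_1,\dots,x_a)$, where the arguments are variables that may repeat. Hypotheses are non-recursive Horn definitions with at most $s$ clauses, and may use bodies, constants and function symbols. For fixed $0<\varepsilon<1/2$ and $n^{\varepsilon}\le a\le n^{1/\varepsilon}$, we prove the following.

| Clauses allowed in a hypothesis | Queries | |
|---|---|---|
| $2^{o(\log^{3/2}n)}$ | $n^{2-o(1)}a$ are necessary | Theorem 3.1 |
| $n^{\delta\log n/\log\log n}$, for some $\delta(\varepsilon)>0$ | $n^{3/2-\varepsilon}a$ are necessary | Theorem 3.2 |
| $n^{O(\log a)}$ | $O(na\log a)$ are sufficient | Theorem 4.1 |

None of the three statements limits computation, and the lower bounds allow randomization. The first shows that Horn-learn is nearly optimal on these targets among polynomial-time learners with its hypothesis language. The other two locate the hypothesis size at which nearly linear query complexity becomes possible, up to a factor $\log\log n$ in the exponent.

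The proof uses a superpolynomially large set of instances that are positive for every target the teacher might hold. Such an instance is an uninformative counterexample. A hypothesis cannot list all of them, so it must generalize. We arrange that a new generalization is very unlikely to be correct. The difficulty is to do this with small arity, using only equalities between arguments. We do it by building sets of equalities whose highly symmetric solutions must be bilinear or quadratic functions.

Section 2 fixes notation. Section 3 states the learning problem, gives the two constructions and proves the lower bounds. Section 4 gives the learner with large hypotheses. Section 5 discusses earlier work and what remains open.

## §2 Preliminaries

We use the logical terminology of [15]. The head predicate is $q$, of arity $a$. An instance is a ground clause $\mathit{scene}\rightarrow q(t_1,\dots,t_a)$ whose scene, possibly empty, does not mention $q$. We identify a bodiless clause with its head. Logarithms are to base 2 unless indicated.

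**Definition 2.1** The **pattern** of an atom $q(t_1,\dots,t_a)$ is the partition of its argument positions in which $i$ and $j$ share a class iff $t_i=t_j$. We write $\pi\succeq\pi'$, and say that $\pi$ **refines** $\pi'$, if every class of $\pi$ lies in a class of $\pi'$. A partition is **trivial** if it has one class.

**Definition 2.2** A **plain fact** is a bodiless clause all of whose arguments are variables. The class $\mathcal F(n,a)$ consists of the sets of at most $n$ plain facts for $q$.

A plain fact is determined by its pattern, up to renaming. A set of plain facts entails an instance iff the pattern of one of its members refines the pattern of the instance's head. For example, $q(x,x,y,z)$ entails $q(1,1,2,1)$ but not $q(1,2,2,1)$.

The least general generalization of two plain facts has as its pattern the coarsest common refinement of their patterns. On $\mathcal F(n,a)$, Horn-learn may replace each counterexample by the plain fact with the same pattern. Each counterexample then opens one of at most $n$ clauses or adds a variable to one. Hence $O(n^2a)$ queries suffice.

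## §3 Lower Bounds for Learning Horn Definitions

We first specify the learners to which the bounds apply. We then construct the families of patterns from which targets are drawn, and finally describe and analyze the teacher.

### 3.1 Learning Problem

A membership query asks whether the target entails an instance. An equivalence query proposes a hypothesis. The teacher answers *yes* if it is equivalent to the target, and otherwise returns an instance entailed by exactly one of the two. The choice of counterexample may depend on the preceding dialogue. As in [15], learning ends with an equivalence query answered *yes*.

**Definition 3.1** A learner is **$s$-bounded** if all its hypotheses are non-recursive Horn definitions for $q$ with at most $s$ clauses. It may be randomized, may know $n$ and $a$, and has no limit on time or on the size of clauses and instances. It **needs more than $T$ queries** on a class if, for some target in the class and some truthful teacher, with probability at least $1/2$ none of its first $T$ queries is an equivalence query answered *yes*.

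### 3.2 Rigid Families of Patterns

Let $\Omega$ be a set of $N$ positions with a distinguished subset, the **root**. A partition of $\Omega$ is **live** if the root is not contained in one class. Let $\mathcal L$ be a finite indexed family of partitions of $\Omega$, called **labels**. The **mass** of a partition is the fraction of labels that refine it.

**Definition 3.2** These data, together with a set $\mathcal P$ of live partitions called **points**, form an **$(N,M,\mu,\nu)$-gadget**, for an integer $M$, if the following hold.

- (G0) $N\ge8$, $\ \mu,\nu\le 1/(512N)$, and $1/\nu\le|\mathcal P|\le2^N$.
- (G1) Every live partition has mass at most $1/M$, and every point has mass exactly $1/M$.
- (G2) Every nontrivial partition has mass at most $\mu$.
- (G3) A live partition that is not refined by a point has mass at most $\mu/M$.
- (G4) For any two distinct points, the fraction of labels refining both is at most $\nu/M$.

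By (G1) and (G2), $\mu\ge1/M$. By (G1) and (G4), no point refines a different point.

Both of our gadgets are built in the same way. We declare certain pairs of positions **glued**, and fix a group $G$ of permutations of $\Omega$ and an integer $j$. Each tuple $(\tau_1,\dots,\tau_j)\in G^j$ gives a label. It is the finest partition that keeps glued positions together and keeps every position with its image under each $\tau_i$.

For a partition $\pi$, let $\Gamma$ be the subgroup of elements of $G$ that map every position into its own class. If $\pi$ separates a glued pair, its mass is zero. Otherwise we say that $\pi$ **respects the gluing**, and
$$\operatorname{mass}(\pi)=[G:\Gamma]^{-j}.\tag{1}$$
We write $I(\cdot)$ for the class of $\pi$ that contains a position.

**The bilinear gadget.** Let $1\le k\le w$, $E=\mathbb F_{2^w}$ and $X=E^k$. Linearity and dimension here refer to $\mathbb F_2$. Orthogonality in $X$ refers to the nondegenerate pairing $\operatorname{Tr}(\xi\cdot x)$, where $\operatorname{Tr}:E\to\mathbb F_2$ is the trace, and likewise in $E$. Put
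$$\gamma(y)=(y,y^2,y^4,\dots,y^{2^{k-1}}).$$
The map $\gamma$ is linear. For nonzero $\xi\in X$, the linear map $\ell_\xi(y)=\xi\cdot\gamma(y)$ is a nonzero polynomial of degree at most $2^{k-1}$. Therefore
$$|\ker\ell_\xi|\le2^{k-1},\qquad \dim\operatorname{im}\ell_\xi\ge w-k+1.\tag{2}$$
In particular, the vectors $z\gamma(y)$ with $z,y\in E$ span $X$.

Let $\Omega=E\times X\times\mathbb F_2$, with root $\{(0,0,0),(0,0,1)\}$. For all $y,y',z\in E$ and $b\in\mathbb F_2$, glue
$$(y,\ z\gamma(y'),\ b)\quad\text{to}\quad(y',\ z\gamma(y),\ b).$$
Taking $z=0$ shows that $(y,0,b)$ is glued to $(0,0,b)$. The group $G$ consists of the pairs $(u,g)$, with $u\in X$ and $g:E\to\mathbb F_2$ linear, acting by
$$(y,x,b)\mapsto(y,\ x+u,\ b+g(y)).$$
We take $j=w$. A point is the partition of $\Omega$ by the value of $b+f(y,x)$, where $f:E\times X\to\mathbb F_2$ is bilinear and satisfies
$$f(y,z\gamma(y'))=f(y',z\gamma(y))\quad\text{for all }y,y',z.\tag{3}$$
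Points are live and respect the gluing. Different maps $f$ give different points.

The next lemma says that invariance in a subspace of directions of codimension at most $w-k$ forces invariance in all directions.

**Lemma 3.1** Let $\pi$ respect the gluing, and let $W=\{u:(u,g)\in\Gamma\text{ for some }g\}$. If $W$ has codimension at most $w-k$ in $X$, then $\pi$ is trivial or is a point.

**Proof.** Call $y'\in E$ *regular* if $W+E\gamma(y')=X$. If $y'$ is not regular, then $\ell_\xi(y')=0$ for some nonzero $\xi\in W^\perp$. By (2), fewer than $2^{w-k}2^{k-1}=|E|/2$ elements are not regular. Hence the regular elements span $E$.

Fix $y\in E$. Let $\Gamma_y\subseteq X\times\mathbb F_2$ be the group of periods of the function $(x,b)\mapsto I(y,x,b)$, and let $W_y$ be its projection to $X$. We show that $W_y=X$.

The subspace $E_0=\{z:z\gamma(y)\in W\}$ has dimension at least $k$. Take $z_0\in E_0$, with $(z_0\gamma(y),g)\in\Gamma$, and take a regular $y'$. Any $x\in X$ can be written as $z\gamma(y')+u$ with $(u,g')\in\Gamma$ for some $g'$. Given $b$, put $b'=b+g'(y)$. Using $\Gamma$ and the gluing alternately,
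$$\begin{aligned}
I(y,x,b)&=I(y,\ z\gamma(y'),\ b')\\
&=I(y',\ z\gamma(y),\ b')\\
&=I(y',\ (z+z_0)\gamma(y),\ b'+g(y'))\\
&=I(y,\ (z+z_0)\gamma(y'),\ b'+g(y'))\\
&=I(y,\ x+z_0\gamma(y'),\ b+g(y')).
\end{aligned}$$
Thus $z_0\gamma(y')\in W_y$ for every regular $y'$, and by linearity for every $y'$. If a nonzero $\xi$ were orthogonal to $W_y$, the image of $\ell_\xi$ would lie in $E_0^\perp$. That space has dimension at most $w-k$, contrary to (2). So $W_y=X$.

It follows that every position shares its class with a root position. If $\pi$ is not live, it is therefore trivial.

If $\pi$ is live, then $(0,1)\notin\Gamma_y$. So $\Gamma_y$ is the graph of a linear function $f(y,\cdot)$, and
$$I(y,x,b)=I(0,0,b+f(y,x)).$$
The gluing gives (3). The right side of (3) is linear in $y$. Since the vectors $z\gamma(y')$ span $X$, the map $f$ is bilinear. Hence $\pi$ is a point. □

**Lemma 3.2** If $3k\le w$ and $k^2\ge2w$, this construction is a gadget with
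$$N=2^{(k+1)w+1},\qquad M=2^{w^2},\qquad \mu=\nu=2^{-w(w-k+1)},\qquad |\mathcal P|\ge2^{wk(k+1)/2}.$$

**Proof.** We need only consider partitions that respect the gluing. If $(0,g)\in\Gamma$ and $g(y)=1$, then $I(y,0,0)=I(y,0,1)$, so the partition is not live. A live partition therefore has
$$[G:\Gamma]=2^{w+\operatorname{codim}W}.$$
For the point given by $f$, we have $(u,f(\cdot,u))\in\Gamma$ for every $u$, so $W=X$. With (1), this proves (G1), and Lemma 3.1 gives (G3).

A nontrivial partition that is not live has $[G:\Gamma]\ge2^{\operatorname{codim}W}\ge2^{w-k+1}$, again by Lemma 3.1. Together with (G1), this gives (G2). The coarsest common refinement of two distinct points is live and has more than two classes. No point refines it, so (G3) implies (G4).

Every symmetric $k\times k$ matrix $S$ over $E$ gives a bilinear solution $f(y,x)=\operatorname{Tr}(x\cdot S\gamma(y))$ of (3). Applying (2) to the rows of $S$ shows that $f=0$ only if $S=0$. Hence
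$$2^{wk(k+1)/2}\le|\mathcal P|\le2^{kw^2}\le 2^N.$$
The lower bound is at least $2^{w^2}\ge1/\nu$. The assumptions force $k\ge6$ and $w\ge18$, so $w(w-2k)\ge10$. This is the inequality $\mu\le1/(512N)$, and (G0) follows. □

**The quadratic gadget.** The second gadget has more points, at the price of a larger $\mu$. Fix $j\ge3$. For $k\ge1$, put $c=jk$ and $w=2c+k$, and choose a prime $p$ with $w^2\le p\le2w^2$. Linear algebra is now over $\mathbb F_p$. Let $X=\mathbb F_p^w$, let $\omega$ generate $\mathbb F_p^*$, and put
$$\theta(\alpha)=(1,\alpha,\dots,\alpha^{w-1}),\qquad Z_\alpha=\operatorname{span}\{\theta(\omega^i\alpha):0\le i<c\},\qquad Z=\bigcup_{\alpha\in\mathbb F_p}Z_\alpha .$$
The set $Z$ spans $X$. The following lemma adapts a construction of Forbes and Shpilka [7]; see also [10].

**Lemma 3.3**
1. For every subspace $W$ of codimension at most $c$, there is an $\alpha$ with $W+Z_\alpha=X$. In particular, $Z$ meets every coset of $W$.
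2. At least $p^{k(k+1)/2}$ quadratic forms vanish on $Z$.

**Proof.** For (1), view $W^\perp$ as a space of polynomials of degree less than $w$, so that $h\cdot\theta(\alpha)=h(\alpha)$. Choose a monic basis $h_1,\dots,h_r$ with distinct degrees $d_1,\dots,d_r$, where $r\le c$. Consider $\det[h_l(\omega^i\alpha)]_{0\le i<r,\,1\le l\le r}$ as a polynomial in $\alpha$. Its degree is less than $cw<p$. Its coefficient of $\alpha^{\sum d_l}$ is the nonzero Vandermonde determinant $\det[\omega^{id_l}]$. So it is nonzero at some $\alpha$. For that $\alpha$, no nonzero member of $W^\perp$ is orthogonal to $Z_\alpha$.

For (2), multiply
$$(y-z)^2\prod_{0<i<c}(y-\omega^iz)(z-\omega^iy)$$
by any symmetric polynomial of degree less than $k$ in each of $y$ and $z$. The product is symmetric and has degree less than $w$ in each variable. It therefore equals $\Phi(\theta(y),\theta(z))$ for a unique symmetric bilinear form $\Phi$. This form vanishes on every $Z_\alpha\times Z_\alpha$. Since $p$ is odd, different choices give different quadratic forms $\Phi(x,x)$. □

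Let $\Omega=X\times\mathbb F_p$, with root $\{0\}\times\mathbb F_p$. Glue $(x,b)$ to $(0,b)$ whenever $x\in Z$. The group $G$ consists of the permutations
$$(x,b)\mapsto(x+u,\ b+g(x)),$$
where $u\in X$ and $g:X\to\mathbb F_p$ is affine. We denote this permutation by $(u,g)$. A point is the partition by the value of $b-f(x)$, where $f$ is a polynomial of degree at most two that vanishes on $Z$. Again, points are live and respect the gluing, and different polynomials give different points.

**Lemma 3.4** For fixed $j\ge3$ and all sufficiently large $k$, this construction is a gadget with
$$N=p^{w+1},\qquad M=N^j,\qquad\mu=p^{-j(c+1)},\qquad\nu=p^{-j(2c-1)},\qquad|\mathcal P|\ge p^{k(k+1)/2}.$$

**Proof.** By Lemma 3.3, $p^{k(k+1)/2}\le|\mathcal P|\le p^{(w+1)^2}$. Since $j^2>2j+1$, condition (G0) holds for large $k$.

Let $\pi$ respect the gluing, and let the subspace $W$ be the projection of $\Gamma$ to $X$. If $\pi$ is live, then $I(0,\cdot)$ has no nonzero period, because $p$ is prime. In that case $(0,g)\in\Gamma$ implies that $g$ vanishes on $Z$, and hence that $g=0$. So a live partition has
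$$[G:\Gamma]=p^{w+1+\operatorname{codim}W}.$$
For the point given by $f$, the group $\Gamma$ consists of the pairs $(u,\ f(\cdot+u)-f)$ with $u\in X$. This proves (G1).

Suppose that $\operatorname{codim}W\le c$, and choose $\alpha$ with $W+Z_\alpha=X$. Choose elements $(u_i,g_i)\in\Gamma$ such that the $u_i$ form a basis of a complement of $Z_\alpha$. Every $x$ is uniquely $z+\sum t_iu_i$ with $z\in Z_\alpha$, where $z$ and the $t_i$ are linear in $x$. The $t$-th power of $(u,g)$ is
$$(x,b)\mapsto\Big(x+tu,\ \ b+tg(x)+\tbinom t2\big(g(u)-g(0)\big)\Big).$$
Applying the $t_i$-th powers of the $(u_i,g_i)$ in order thus takes $(z,b)$ to $(x,b+f(x))$, where $f$ is a polynomial of degree at most two. Therefore
$$I(x,b)=I(0,b-f(x)).$$
If $\pi$ is not live, it is trivial. If $\pi$ is live, the gluing forces $f$ to vanish on $Z$, and the point given by $f$ refines $\pi$. As in Lemma 3.2, (G2) and (G3) now follow from (1).

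For (G4), take the points given by $f\ne f'$, and put $d=f-f'$. Let $K$ be the subspace of periods of $d$, and let $r$ be its codimension. The subgroups of the two points intersect in a subgroup of index $p^{w+1+r}$. It suffices to show that $r\ge2c-1$.

Regard $d$ as a polynomial of degree at most two on $X/K$, and expand it about some $x_0$ with $d(x_0)\ne0$. The linear part vanishes on a subspace of dimension at least $r-1$. By the standard classification [14, Ch. 6], a quadratic form in $t$ variables over $\mathbb F_p$ vanishes on a subspace of dimension at least $t/2-1$. Hence $d$ is a nonzero constant on an affine subspace of $X$ of codimension at most $(r+3)/2$. That subspace misses $Z$. Lemma 3.3 gives $(r+3)/2\ge c+1$, as required. □

### 3.3 Query Complexity with Bounded Hypotheses

Fix a gadget, an arity $a\ge N$, and a bound $s<|\mathcal P|/2$. Put
$$m=MN,\qquad\rho=\lfloor a/N\rfloor,\qquad\beta=\frac1{64N\nu},\qquad B=\rho\beta .$$
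By (G0), $\beta\ge8$.

**Definition 3.3** A list of $m$ labels is **good** if:
1. every point is refined by some entry;
2. every live partition is refined by at most $8N$ entries, and every nontrivial partition by at most $8m\mu$ entries;
3. for every set of at most $\beta$ entries, at least half of the points are refined by none of them.

**Lemma 3.5** A uniformly random list is good with probability at least $1/2$.

**Proof.** Condition 1 fails with probability at most $|\mathcal P|e^{-m/M}\le(2/e)^N\le1/8$.

A live or nontrivial partition can be coarsened to one of the same kind with two classes. So Condition 2 need only be checked for fewer than $2^N$ partitions. A binomial variable with mean at most $t/6$ reaches $t$ with probability at most $2^{-t}$. By (G1), (G2) and $m\mu\ge N$, Condition 2 fails with probability at most $2\cdot2^N2^{-8N}\le1/8$.

Let $d_i$ be the fraction of points refined by entry $i$. By (G0), (G1) and (G4),
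$$\mathbb E\,d_i^2\le\frac\nu M+\frac1{M|\mathcal P|}\le\frac{2\nu}M .$$
So $\sum d_i^2\le16N\nu$ with probability at least $7/8$. In that event, the Cauchy–Schwarz inequality bounds the sum of at most $\beta$ of the $d_i$ by $\sqrt{16N\nu\beta}=1/2$. □

We now define the targets. Among the $a$ argument positions choose $\rho$ disjoint copies of $\Omega$, called **blocks**. For an atom $A$, let $\pi_t(A)$ be the restriction of its pattern to block $t$. We call the block live or trivial in $A$ when $\pi_t(A)$ is.

A **table** is an $m\times\rho$ array $(\lambda_{it})$ of labels. It is good if all its columns are good. Its target consists of the following $m+1$ plain facts.

- For $1\le i\le m$, the fact $C_i$ has pattern $\lambda_{it}$ on block $t$, for each $t$.
- The fact $C_0$ gives the root positions of each block a common variable.

No other equalities between arguments are imposed. Thus $C_i$ subsumes $A$ iff $\lambda_{it}\succeq\pi_t(A)$ for every nontrivial block $t$. The fact $C_0$ subsumes $A$ iff no block is live in $A$.

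For each block $t$ and point $P$, fix a ground atom $e_{t,P}$ over the constants $1,\dots,a$ that has pattern $P$ on block $t$ and is trivial on the other blocks. These atoms are positive for every good table.

The teacher holds a good table and keeps a set of **exposed** cells, initially empty.

**Definition 3.4** A ground atom $A$ is **evident** if at least one of the following holds.

- (E1) No block is live in $A$.
- (E2) Exactly one block $t$ is nontrivial in $A$, and some point refines $\pi_t(A)$.
- (E3) There is a row $i$ such that, for every nontrivial block $t$, the cell $(i,t)$ is exposed and $\lambda_{it}\succeq\pi_t(A)$.

Evident atoms are positive. Whether an atom is evident depends only on the exposed cells and their contents.

The teacher is shown in Fig. 1. All its choices follow fixed orders that do not depend on the table. As soon as at least $B$ cells are exposed, it **resigns**, and from then on answers in any fixed truthful way.

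```
Test(A)                                  /* A is not evident */
1. if some C_i with i >= 1 subsumes A then            /* hit */
2.    take the least such i, and expose (i,t)
      for every block t that is nontrivial in A
3. else do nothing                                   /* miss */

Member(scene -> A)
1. if A is not evident then Test(A)
2. answer yes if A is now evident, and no otherwise

Equivalent(H)
1. for each bodiless h in H that subsumes some e_{t,P} do
2.    let A_h be a ground instance of h over the constants
      1,...,a that has the same pattern as h
3.    if Member(A_h) = no then return the counterexample A_h
4. return the first e_{t,P} that H does not entail
```

Fig. 1 The teacher

In line 2 of Equivalent, the arguments of $h$ are variables or constants among $1,\dots,a$. We obtain $A_h$ by replacing the variables with distinct unused constants.

A hit exposes at least one new cell and makes the tested atom evident. A miss means that the atom is negative, since (E1) fails for it. Each query of the learner causes at most one miss.

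**Lemma 3.6** Against an $s$-bounded learner, and until it resigns, the teacher answers membership queries correctly and returns a valid counterexample to every equivalence query.

**Proof.** It remains only to show that the atom in line 4 exists. Fewer than $\rho\beta$ cells are exposed, so some column $t$ has fewer than $\beta$ exposed cells. By goodness, more than $s$ points are refined by no exposed label of this column.

Let $P$ be such a point, and suppose that $H$ entails $e_{t,P}$. The scene is empty and $H$ is non-recursive, so some bodiless $h\in H$ subsumes $e_{t,P}$. Then $\pi_t(A_h)\succeq P$, and block $t$ is live in $A_h$.

Since line 4 was reached, $A_h$ is evident. Condition (E1) fails, and (E3) would give an exposed label of column $t$ that refines $P$. So (E2) holds, and some point $P'$ refines $\pi_t(A_h)$. We may choose $P'$ as a function of $h$ and $t$ alone. From $P'\succeq P$ we get $P'=P$.

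Each clause of $H$ thus accounts for at most one of these points. As $H$ has at most $s$ clauses, some $e_{t,P}$ is not entailed. □

**Lemma 3.7** Let $T=a/(2^{16}N^3\mu\nu)$. For every $s$-bounded learner there is a good table such that, with probability at least $1/2$, the teacher does not resign during the first $T$ queries. Consequently, the learner needs more than $T$ queries on $\mathcal F(MN+1,a)$.

**Proof.** By averaging, it suffices to fix the learner's random choices and bound the probability of resignation for a uniformly random good table.

The *outcome* of a test is either "miss" or the row that was hit, together with the contents of the newly exposed cells. The teacher consults unexposed cells only through tests. A sequence of outcomes therefore determines the dialogue up to the next test, including the atom tested.

Arrange in a tree, by extension, the outcome sequences that occur for some good table, stopping at resignation. Give a node with $e$ exposed cells the weight $(2/|\mathcal L|)^e$. Put $\eta=36N\mu$. We claim that the children of a node have total weight at most $1+\eta$ times the weight of the node.

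The miss contributes at most 1 to this ratio. Let $A$ be the atom tested. The hits in row $i$ contribute at most
$$\prod_t 2\operatorname{mass}(\pi_t(A)),$$
where $t$ ranges over the nontrivial blocks for which $(i,t)$ is unexposed. For a row that can be hit, this product is nonempty. Every factor is at most $2\mu\le1$, and a factor from a live block is at most $2/M$.

Since $A$ is not evident, it has a live block $t_1$. If this is its only nontrivial block, then (E2) fails and (G3) applies. All rows together then contribute at most $2m\mu/M=2N\mu$.

Otherwise, let $t_2$ be another nontrivial block. There are three kinds of rows.

- Rows with both $(i,t_1)$ and $(i,t_2)$ unexposed contribute at most $m(2/M)(2\mu)=4N\mu$.
- A row with $(i,t_1)$ exposed can be hit only if $\lambda_{it_1}\succeq\pi_{t_1}(A)$. The exposed cells agree with a good table, so there are at most $8N$ such rows. They contribute at most $8N\cdot2\mu=16N\mu$.
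- Likewise, at most $8m\mu$ rows with $(i,t_2)$ exposed and $(i,t_1)$ unexposed can be hit. They contribute at most $8m\mu\cdot2/M=16N\mu$.

This proves the claim. By induction, the leaves of depth at most $d$ have total weight at most $(1+\eta)^d$.

A resignation during the first $T$ queries follows at most $T$ misses and at most $B+1$ hits. It occurs at a leaf with $e\ge B$ exposed cells. A uniformly random table agrees with those cells with probability $|\mathcal L|^{-e}$, which is at most $2^{-B}$ times the weight of the leaf. By Lemma 3.5, conditioning on a good table multiplies probabilities by at most $2^\rho$. The probability of resignation is therefore at most
$$2^{\rho-B}\exp\big(\eta(T+B+1)\big).$$

We have $\rho\le B/8$. From $\eta\le36/512$ and $B\ge8$ we get $\eta(B+1)\le B/8$. From $\rho\ge a/(2N)$ we get $\eta T\le B/8$. So the probability is at most $2^{-7B/8}\exp(B/4)\le2^{-B/2}<1/2$. The last assertion follows from Lemma 3.6. □

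We can now prove the two lower bounds.

**Theorem 3.1** Let $n$ be sufficiently large, let $n\le s\le2^{(\log n)^{3/2}/64}$, and put
$$\Delta=(\log n)^{1/4}(\log s)^{1/2}.$$
For every $a\ge2^{2\Delta}$, every $s$-bounded learner needs more than $n^2a\,2^{-13\Delta}$ queries on $\mathcal F(n,a)$. In particular, if $\log s=o(\log^{3/2}n)$, then $2^{\Delta}=n^{o(1)}$ and the bound is $n^{2-o(1)}a$.

**Proof.** Let $L=\log n$, so that $L^{3/4}\le\Delta\le L/8$. Take
$$w=\big\lfloor\sqrt{L-2\Delta}\big\rfloor,\qquad k=\Big\lceil\sqrt{2(\log s)/w}\Big\rceil .$$
For large $n$,
$$(k+1)w+1\le\sqrt2\,\Delta+2\sqrt L+1\le\tfrac32\Delta,\qquad L-\tfrac94\Delta\le w^2\le L-2\Delta .$$
Hence $3kw\le\frac92\Delta\le w^2$. Also $k^2\ge2L/w\ge2w$. So Lemma 3.2 applies, and its gadget satisfies
$$N\le2^{3\Delta/2}\le a,\qquad MN<n,\qquad|\mathcal P|>2s,\qquad\frac1\mu=\frac1\nu\ge n\,2^{-15\Delta/4}.$$
The bound of Lemma 3.7 is at least $n^2a\,2^{-12\Delta-16}\ge n^2a\,2^{-13\Delta}$. □

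**Theorem 3.2** For every $0<\varepsilon<1/2$ there is a $\delta>0$ such that the following holds for all sufficiently large $n$. If $a\ge n^\varepsilon$ and $s\le n^{\delta\log n/\log\log n}$, then every $s$-bounded learner needs more than $n^{3/2-\varepsilon}a$ queries on $\mathcal F(n,a)$.

**Proof.** Fix $j\ge\max(3,1/\varepsilon)$ so large that
$$\kappa=\frac{3j^2-6j-3}{(j+1)(2j+1)}>\frac32-\varepsilon .$$
Use Lemma 3.4 with the largest $k$ for which $w=(2j+1)k$ satisfies $(2w^2)^{(w+1)(j+1)}<n$. Then $MN=N^{j+1}<n$, so $N\le a$. Moreover,
$$\log n=(1+o(1))(j+1)(2j+1)\,k\log p,\qquad\log p=\Theta(\log\log n).$$
It follows that $\log|\mathcal P|\ge\frac12k^2\log p=\Omega(\log^2n/\log\log n)$. Thus $|\mathcal P|>2s$ if $\delta$ is small enough. Finally,
$$\frac1{N^3\mu\nu}=p^{(3j^2-6j-3)k-3}=n^{\kappa-o(1)},$$
and Lemma 3.7 gives the result. □

As usual, a learner runs in polynomial time if, at every stage, the time it has used is polynomial in the size of the target and of the largest counterexample received so far.

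**Corollary 3.1** Fix $0<\varepsilon<1$ and a deterministic polynomial-time exact learner for non-recursive Horn definitions whose hypotheses are non-recursive Horn definitions. For $n^\varepsilon\le a\le n^{1/\varepsilon}$, it asks at least
$$n^2a\,2^{-O(\log^{3/4}n)}$$
queries on some target in $\mathcal F(n,a)$.

**Proof.** Until it resigns, the teacher returns only atoms over the constants $1,\dots,a$. During that time the learner's hypotheses have at most $s$ clauses, for some $s=n^{O(1)}$ with $s\ge n$. Make the learner $s$-bounded by replacing any larger hypothesis with the empty one. This changes nothing before resignation. Now apply Lemma 3.7 with the parameters of Theorem 3.1, where $\Delta=O(\log^{3/4}n)$. □

Since $\varepsilon$ is arbitrary, no such learner can lower the exponent of $n$ below 2, even at the price of an arbitrary polynomial factor in the size of a clause.

## §4 Learnability with Larger Hypotheses

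In this section we show that the limit on $s$ in Theorem 3.2 is nearly the largest possible. The learner is a halving algorithm. What needs proof is that its majority hypothesis is small whenever no membership query is informative.

**Theorem 4.1** Let $a\ge2$ and $d=\lceil\log_{4/3}(2a)\rceil$. Given $n$, $a$ and unlimited computation, a deterministic learner can learn $\mathcal F(n,a)$ with $O(na\log a)$ queries, using hypotheses of at most $2(n+1)^d$ plain facts.

**Proof.** Identify plain facts with their patterns. The learner keeps the set $V$ of targets consistent with the answers so far. Initially $|V|\le(a^a+1)^n$. For a pattern $\pi$, let $\varphi(\pi)$ be the fraction of targets in $V$ that have a member refining $\pi$.

If some $\pi$ has $1/4\le\varphi(\pi)\le3/4$, the learner asks a membership query with that pattern. Otherwise, call $\pi$ *likely* if $\varphi(\pi)>3/4$. The learner proposes the set $H$ of likely patterns that have no strictly finer likely pattern. This hypothesis entails exactly the instances whose patterns are likely. In either case, an answer that does not end learning removes at least a quarter of $V$. This gives the query bound.

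To bound $|H|$, draw $\Sigma_1,\dots,\Sigma_d$ independently and uniformly from $V$. Fix $\pi\in H$, and let $J_0$ be the partition into singletons. If $\Sigma_i$ has a member refining $\pi$, let $J_i$ be the finest common coarsening of $J_{i-1}$ and the first such member. Otherwise let $J_i=J_{i-1}$. Every $J_i$ refines $\pi$. Call a class of $J_i$ *incomplete* if it is not a class of $\pi$.

Condition on $J_{i-1}$, and let $D$ be one of its incomplete classes. Splitting $D$ off from its class in $\pi$ gives a strictly finer pattern $\pi_D$. This pattern is not likely, so $\varphi(\pi_D)<1/4$. With probability at least $1/2$, the target $\Sigma_i$ therefore has a member refining $\pi$ and none refining $\pi_D$. In that event, $D$ is merged with another incomplete class.

Merging at least halves the number of classes that take part in it. So each step multiplies the expected number of incomplete classes by at most $3/4$. After $d$ steps the expectation is at most $1/2$, and $J_d=\pi$ with probability at least $1/2$.

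For any fixed sample, at most $(n+1)^d$ partitions arise by choosing at most one member from each $\Sigma_i$ and taking the finest common coarsening. Each $\pi\in H$ is among them with probability at least $1/2$. Taking expectations gives $|H|/2\le(n+1)^d$. □

## §5 Discussion

We have shown that the quadratic cost of matching examples to clauses survives every polynomial increase in the number of hypothesis clauses. For plain facts, it disappears at quasi-polynomial size if computation is free.

The closest earlier work is that of Arimura, Ishizaka and Shinohara [5] on unions of tree patterns, of which plain facts are a special case. Their membership-query bound is at least quadratic in the number of patterns, while their lower bound for the two query types together is linear in it. Khardon [13] and Arias and Khardon [4] obtain lower bounds for first-order Horn expressions from the VC dimension. That method cannot give more than $O(na\log a)$ on $\mathcal F(n,a)$, since the VC dimension is at most the logarithm of the number of concepts. Arias, Feigelson, Khardon and Servedio [3] study query complexity through certificates for propositional classes.

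Several ingredients are borrowed. The query model is Angluin's [1]. Forcing every small hypothesis to disagree with nearly all candidate targets is the idea behind her approximate fingerprints [2]. Inequality (2) is the distance property of the rank-metric codes of Delsarte [6] and Gabidulin [8]. The subspaces $Z_\alpha$, and the use of bivariate polynomials on the lines $y=\omega^iz$, come from Forbes and Shpilka [7]. The determinant in Lemma 3.3 is the folded Wronskian used by Guruswami and Kopparty [10]. Combining halving with membership queries follows Hegedüs [11] and Hellerstein et al. [12]. The merging argument in Theorem 4.1 is in the style of Borůvka's algorithm, and is related to the contraction arguments of Ghaffari, Karger and Panigrahi [9]. To our knowledge, the rigidity statements in Lemmas 3.1 and 3.4, and the resulting trade-off between queries and hypothesis size, are new.

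The lower bounds concern learning from entailment, with heads of growing arity and with non-recursive Horn definitions as hypotheses. They do not address learning from interpretations, other hypothesis languages, or function-free definitions of fixed arity. Within our setting, two questions remain. Does the exponent 2 persist up to hypothesis size $n^{o(\log n)}$? Can the factor $\log\log n$ between Theorems 3.2 and 4.1 be removed?
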